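# Maximizing Utilities Concave in Log-SINR in Cognitive Radio Networks: A Single Time-Scale Algorithm with an Explicit O(1/k) Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the maximization of a utility of the signal-to-interference-plus-noise ratios (SINRs) of $L$ users under weighted power budgets and interference temperature constraints. The utility is nondecreasing, depends on every user, and is concave in the log-SINRs. It need not be smooth or separable. For this problem, Zheng and Tan gave a two time-scale algorithm and an asymptotic convergence theorem for diminishing step sizes. We give a single time-scale algorithm with an explicit constant step size. An iteration consists of one transmission in the primal network, one in a dual network, and one maximization of the utility minus a separable cost. After $k$ iterations, the output is feasible and has optimality gap $O(1/k)$. Suppose that multiplying all SINRs by $c\ge1$ raises the utility by at most $\log c$, as for normalized max-min fairness and α-fairness with $\alpha\ge1$. Then gap $\epsilon$ is reached in $O\big((1+R)(\log(2+R)+\epsilon^{-1}\log L)\big)$ iterations, where $e^R$ bounds the interference temperature relative to the noise. This bound has no other dependence on the channel gains or budgets. If the utility has no unconstrained maximizer, the transmit powers converge to the unique optimum. If it is also a minimum of finitely many smooth concave functions of the log-SINRs, they converge geometrically for almost all budgets. Finally, for $R\ge2\log(8k+16)$, every deterministic algorithm using $k$ rounds of messages between interfering users has worst-case gap $\Omega(R/k)$.**

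***Index Terms*—Network utility maximization, cognitive radio networks, power control, iteration complexity.**

## I. Introduction

When secondary users share a band with primary users, every transmit power affects both the SINRs of the other users and the interference temperature at the protected receivers. Maximizing a network utility therefore requires the SINR assignment, the power and the interference temperature to be chosen together. Each iteration of a distributed algorithm costs a round of measurements, so the number of iterations decides how quickly the network can respond to a change.

Two difficulties arise in bounding this number. First, important utilities such as max-min fairness are not smooth, and it is not known beforehand which constraints are tight. Second, the network can be large and its channel gains can span many orders of magnitude. A useful bound should be insensitive to both.

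Our starting point is the work of Zheng and Tan [1], who developed a cognitive radio network duality for this problem. Their main algorithmic result, [1, Theorem 3], states that a subgradient algorithm with diminishing step sizes converges to the optimum when the utility is concave in the log-SINRs. Each of its iterations solves two max-min SINR problems by inner loops. No rate is given, and a constant step size is only guaranteed to reach a neighborhood of the optimum.

Other works address parts of these difficulties. The authors in [2] formulate power control by geometric programming, which centralized interior-point methods can solve. The authors in [3] give a distributed load-spillage algorithm. Geometrically convergent fixed-point algorithms are known for max-min fairness [1], [4] and for particular sums, such as the weighted sums of log-SINRs and of inverse SINRs [5]. The authors in [6] treat general smooth utilities under a curvature bound and individual power constraints, and prove local geometric convergence. More recently, the authors in [7] use subgradient projections onto spectral radius constraints to maximize the sum rate under a convexity assumption. The authors in [8] give primal and dual fixed-point iterations for prescribed interference function constraints. To our knowledge, no earlier algorithm for the general problem in [1] has an iteration bound that is polylogarithmic in both the number of users and the interference-to-noise ratio at a fixed accuracy.

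We obtain such a bound by running the primal and dual networks together and treating the interference temperature as a price for the mismatch between their SINRs. Our contributions are as follows.

- For every nondecreasing utility that is concave in the log-SINRs and depends on all users, a single time-scale algorithm with a constant step size has gap $O(1/k)$ (Theorem 1). For utilities of slope at most one (Definition 1), the gap is $O((1+R)\log L/k)$ after a warm-up of $O((1+R)\log(2+R))$ iterations (Corollary 1).
- If the utility has no unconstrained maximizer, the power and interference temperature iterates converge to the exact optimum. This is the conclusion of [1, Theorem 3], without inner loops or diminishing steps. If the utility is also a finite minimum of smooth concave functions of the log-SINRs, the convergence is geometric for almost all budgets (Theorem 2).
- For $R\ge2\log(8k+16)$, no deterministic algorithm with $k$ rounds of local messages has a worst-case gap of smaller order than $R/k$ (Theorem 3).

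Several of our tools come from elsewhere. Coupling an entropy with a quadratic weighted by the dual variables is Sherman's area convexity idea [9], in the form used in [10]. The authors in [11] showed how to remove its inner loop for bilinear box-simplex games. Our extrapolation follows the primal-dual method in [12], our treatment of the entropy term is a relative smoothness argument [13], and the geometric rate uses the error bound method [14], [15].

The box-simplex results do not apply directly here. The dual of our problem has a variable for every interfering pair, a conditional entropy term, a general utility term and an unknown total mass. We handle these while keeping the dual variables in a product form that two network transmissions can evaluate.

Section II describes the system model and Section III the optimization problem. Section IV contains the algorithm and the theorems, Section V gives examples, and Section VI concludes. The proofs are in the Appendix and do not rely on the results of [1].

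We write $\mathbf x\circ\mathbf y$ and $\mathbf x/\mathbf y$ for the entrywise product and quotient. Exponentials, logarithms and inequalities of vectors are entrywise, and logarithms are natural. The all-ones vector is $\mathbf 1$ and the $l$th unit vector is $\mathbf e_l$. For a concave function $u$, $\partial u(\mathbf r)$ is the set of $\mathbf g$ with $u(\mathbf r')\le u(\mathbf r)+\mathbf g^\top(\mathbf r'-\mathbf r)$ for all $\mathbf r'$.

## II. System Model

There are $L\ge2$ users, each a primary or secondary transmitter-receiver pair. Let $G_{lj}\ge0$ be the gain from transmitter $j$ to receiver $l$, with $G_{ll}>0$. Let $n_l>0$ be the noise power at receiver $l$. We measure the power $p_l$ of user $l$ in units of $n_l/G_{ll}$, and put $F_{ll}=0$ and $F_{lj}=G_{lj}n_j/(G_{jj}n_l)$ for $j\ne l$. The interference temperature and the SINR are then

$$\mathbf q=\mathbf F\mathbf p+\mathbf 1,\qquad \boldsymbol\gamma=\mathbf p/\mathbf q. \tag{1}$$

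This is the model of [1] in units where the noise is one. As in [1], $\mathbf F$ is irreducible.

## III. Utility Maximization

Given weights $\mathbf w_l\ge\mathbf 0$, power budgets $\bar p_l>0$ and interference temperature budgets $\bar q_l\in(1,\infty]$, the problem is

$$\begin{array}{ll}\text{maximize}&U(\boldsymbol\gamma)\\ \text{subject to}&\mathbf w_l^\top\mathbf p\le\bar p_l,\quad q_l\le\bar q_l,\quad l=1,\dots,L,\\ \text{variables:}&\mathbf p>\mathbf 0,\ \text{with }\mathbf q,\boldsymbol\gamma\text{ given by (1)}.\end{array}\tag{2}$$

Its optimal value is $U^\star$. We write the constraints as $\mathbf A\mathbf p\le\mathbf 1$, where the rows of $\mathbf A$ are the nonzero vectors among $\mathbf w_l^\top/\bar p_l$ and $\mathbf e_l^\top\mathbf F/(\bar q_l-1)$. We assume that the feasible powers are bounded, that is, $\mathbf A$ has no zero column.

Let $R$ be any number such that

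$$q_l\le e^R\quad\text{for }l=1,\dots,L\text{ and all feasible }\mathbf p. \tag{3}$$

If all $\bar q_l$ are finite, $R=\max_l\log\bar q_l$ will do, and this choice needs no knowledge of the cross gains. In general, $\bar q_l$ can be replaced here by $\min\{\bar q_l,\,1+\sum_jF_{lj}/\max_iA_{ij}\}$.

*Assumption 1:* The function $u(\mathbf r)=U(e^{\mathbf r})$ is finite, concave and nondecreasing on $\mathbb R^L$, and it depends on every coordinate.

Concavity is Assumption 1 of [1], where the utility is also taken to be increasing. The following quantity fixes the scale of the utility.

*Definition 1:* $U$ has *slope at most $S$ at $\boldsymbol\gamma$* if $U(c\boldsymbol\gamma)\le U(\boldsymbol\gamma)+S\log c$ for all $c\ge1$. It has *slope at most $S$* if this holds at every $\boldsymbol\gamma>\mathbf 0$.

Stack $\mathbf F$ on top of $\mathbf A$ to obtain an $N\times L$ matrix $\mathbf M$, where $N\le3L$. Rows $i\le L$ belong to receivers and rows $i>L$ to constraints. From now on we extend $\mathbf q$ to $N$ entries by $q_i=(\mathbf M\mathbf p)_i$ for $i>L$. With $\mathbf x=\log\mathbf p$, define

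$$f_i(\mathbf x)=\log q_i\quad(i\le N),\qquad \tilde\gamma_l(\mathbf x)=x_l-f_l(\mathbf x)=\log\gamma_l\quad(l\le L).$$

Each $f_i$ is convex. As in [2], problem (2) is equivalent to the convex problem

$$\begin{array}{ll}\text{maximize}&u(\mathbf r)\\ \text{subject to}&\mathbf r\le\tilde{\boldsymbol\gamma}(\mathbf x),\qquad f_i(\mathbf x)\le0\quad(i>L),\\ \text{variables:}&\mathbf r,\mathbf x.\end{array}\tag{4}$$

## IV. Network Duality and the Single Time-Scale Algorithm

### A. The Dual Network

The dual network of [1] reverses the links and takes its noise from one tight constraint. We instead give every constraint its own dual power, so that no tight constraint has to be identified.

*Definition 2:* For a dual power $\mathbf s\in\mathbb R_+^N$, the dual interference temperature is $\mathbf t=\mathbf M^\top\mathbf s$, and the dual SINR of user $l$ is $s_l/t_l$. The *loads* of a pair $(\mathbf p,\mathbf s)$ are

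$$\mu_i=s_iq_i\quad(i\le N),\qquad \omega_l=p_lt_l,\qquad \sigma_l=\mu_l+\omega_l\quad(l\le L). \tag{5}$$

The equation $\mu_l=\omega_l$ expresses that user $l$ has the same SINR in both networks. In these terms, the Karush-Kuhn-Tucker (KKT) conditions of (4) read as follows.

*Lemma 1:* Under Assumption 1, problem (2) has an optimal solution. A feasible $\mathbf p$ is optimal if and only if some $\mathbf s\ge\mathbf 0$ satisfies

$$\mu_l=\omega_l\ \ (l\le L),\qquad \boldsymbol\omega\in\partial u(\log\boldsymbol\gamma),\qquad s_i(1-q_i)=0\ \ (i>L). \tag{6}$$

We say that *strict complementarity* holds if some solution of (6) has $s_i>0$ for every tight constraint $i$.

### B. Utility Maximization Algorithm

Set

$$\kappa=1+R,\qquad \nu=\frac1{24\kappa}.$$

Each user keeps a number $z_l\in[-\frac12,\frac12]$, and $R/2+\kappa z_l$ is its target for $\log q_l$.

**Algorithm 1 (Single Time-Scale Utility Maximization):**

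Choose $\mathbf p(0)>\mathbf 0$ and $\delta>0$. Set $s_i(0)=\delta/q_i(0)$, $\mathbf t(0)=\mathbf M^\top\mathbf s(0)$ and $\mathbf z(0)=\mathbf z(-1)=\mathbf 0$. Repeat for $k=0,1,\dots$

1) Each user $l$ forms two extrapolated targets
$$y_l^\pm(k)=\frac R2+\kappa\Big(2z_l(k)-z_l(k-1)\pm\frac{z_l(k)^2-z_l(k-1)^2}2\Big).$$
For $i>L$, set $y_i^+(k)=0$.

2) In the dual network, update
$$s_i(k+1)=s_i(k)\big(q_i(k)e^{-y_i^+(k)}\big)^\nu,\quad i=1,\dots,N,$$
and measure $\mathbf t(k+1)=\mathbf M^\top\mathbf s(k+1)$.

3) With $c_l=t_l(k+1)\,p_l(k)^{1-\nu}e^{\nu y_l^-(k)}$, compute the SINR assignment
$$\boldsymbol\eta(k+1)=\arg\max_{\boldsymbol\eta>\mathbf 0}\Big\{U(\boldsymbol\eta)-\frac1\nu\sum_{l=1}^Lc_l\eta_l^\nu\Big\}.$$

4) In the primal network, update
$$p_l(k+1)=p_l(k)^{1-\nu}\big(\eta_l(k+1)e^{y_l^-(k)}\big)^\nu,$$
and measure $\mathbf q(k+1)$.

5) Each user $l$ sets $z_l(k+1)$ to the point of $[-\frac12,\frac12]$ nearest to
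$$\frac{\sigma_l(k)z_l(k)+\mu_l(k+1)-\omega_l(k+1)}{\sigma_l(k+1)}.$$

The output after $k$ iterations is the power $\hat{\mathbf p}(k)$ given by

$$\bar{\mathbf x}=\frac{\log\mathbf p(k)+\nu\sum_{j=0}^{k-1}\log\mathbf p(j)}{1+\nu k},\qquad \hat p_l(k)=\frac{e^{\bar x_l}}{\max\big\{1,\ \max_{i:A_{il}>0}(\mathbf Ae^{\bar{\mathbf x}})_i\big\}}. \tag{7}$$

Its SINR is denoted by $\hat{\boldsymbol\gamma}(k)$.

*Remark 1:* Step 3 has a unique solution (Appendix A) and involves the network only through the numbers $c_l$. For a separable utility, it is a scalar problem at each user, and the algorithm communicates only along the nonzero entries of $\mathbf M$. For max-min fairness and normalized α-fairness, it has a closed form with one network-wide sum (Section V). For other non-separable utilities, its cost depends on $U$. We count iterations throughout.

### C. Convergence Rate

The following is our main result.

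**Theorem 1:** Let Assumption 1 hold, let $\mathbf p(0)$ be feasible, and put $\Delta_0=U^\star-U(\boldsymbol\gamma(0))$. For every $k$, the output $\hat{\mathbf p}(k)$ is feasible for (2). If $S>0$ and $U$ has slope at most $S$ at $\hat{\boldsymbol\gamma}(k)$, then

$$U^\star-U(\hat{\boldsymbol\gamma}(k))\le\frac{\Delta_0+N\delta+2S\log(2+S/\delta)}{1+k/(24(1+R))}. \tag{8}$$

Moreover, there is always a finite $S$, possibly depending on the instance and the initialization, that is valid for all $k$. Hence the gap is $O(1/k)$.

When a global slope bound is known, a few restarts remove the dependence on $\Delta_0$.

*Corollary 1:* Let $U$ satisfy Assumption 1 and have slope at most $S$. Take $\delta=S/N$ and start from $p_l=1/(L\sum_iM_{il})$. As a warm-up, run Algorithm 1 for $\lceil24\kappa\rceil$ iterations and restart it from its output, doing so $\lceil\log_2\kappa\rceil$ times. After $k\ge1$ further iterations,

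$$U^\star-U(\hat{\boldsymbol\gamma}(k))\le\frac{144\,S\,(1+R)\log(N+2)}k. \tag{9}$$

In particular, gap $S\epsilon$ is reached within $O\big((1+R)(\log(2+R)+\epsilon^{-1}\log L)\big)$ iterations in total, with an absolute implied constant.

### D. Convergence of the Power and Interference Temperature

The iterates $\mathbf p(k)$, unlike the outputs $\hat{\mathbf p}(k)$, need not be feasible. They nevertheless converge without averaging.

**Theorem 2:** Let Assumption 1 hold, and suppose that $U$ has no maximizer on $\{\boldsymbol\gamma>\mathbf 0\}$.

(a) Problem (2) has a unique solution $\mathbf p^\star$. For every $\mathbf p(0)>\mathbf 0$ and $\delta>0$, Algorithm 1 satisfies $\mathbf p(k)\to\mathbf p^\star$ and $\mathbf q(k)\to\mathbf q^\star$.

(b) Suppose also that $u$ is the minimum of finitely many concave functions with locally Lipschitz gradients, and that strict complementarity holds. Then the convergence in (a) is geometric, with constants that depend on the instance and the initialization.

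(c) For fixed $\mathbf F$, weights $\mathbf w_l$ and $U$, strict complementarity holds for Lebesgue-almost every choice of the finite budgets. For $U(\boldsymbol\gamma)=\min_l\log(\gamma_l/\beta_l)$ with $\boldsymbol\beta>\mathbf 0$, it holds for every choice.

### E. A Lower Bound for Local Algorithms

Consider networks with individual power constraints, $\mathbf w_l=\mathbf e_l$, and utilities specified by priorities $\beta_l>0$. Users $l$ and $j$ are *neighbors* if $F_{lj}>0$ or $F_{jl}>0$.

In a *$k$-round local algorithm*, every user initially knows $\mathbf F$, $R$, and its own index, priority and budgets. In each round it may send messages of any length to its neighbors. After $k$ rounds it outputs its power, and the resulting power vector must be feasible. To allow for some global coordination, a controller that sees the whole instance may also broadcast a string of $B$ bits.

**Theorem 3:** Let $k\ge1$ and $B\ge0$ be integers, and let $R\ge2\log(8k+16)$. Consider any deterministic $k$-round local algorithm with a $B$-bit broadcast for the utility $U(\boldsymbol\gamma)=\min_l\log(\gamma_l/\beta_l)$. There is a ring network with $L=(2k+3)(B+1)$ users and $\bar q_l=e^R$ for all $l$ on which its gap is at least

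$$\frac R{8k+12}.$$

For $B=0$, the same holds for the separable utility $U(\boldsymbol\gamma)=\frac1L\sum_l\min\{0,\log(\gamma_l/\beta_l)\}$.

*Remark 2:* Both utilities satisfy Assumption 1 and have slope at most one. For the separable one, Algorithm 1 is a local algorithm with $B=0$ and two rounds per iteration. Thus, in the range of Theorem 3 and apart from the warm-up, (9) is optimal in this model up to a factor $O(\log L)$. Taking $R=2\log(8k+16)$ also rules out any guarantee of the form $\mathrm{poly}(R,\log L)/k^{1+c}$ with $c>0$ in this model.

## V. Examples

For the following utilities, Assumption 1 holds, the slope is at most one, and Step 3 is explicit.

*Proportional fairness.* If $U=\sum_l\beta_l\log\gamma_l$ with $\boldsymbol\beta>\mathbf 0$ and $\mathbf 1^\top\boldsymbol\beta=1$, then $\eta_l=(\beta_l/c_l)^{1/\nu}$.

*Max-min fairness.* If $U=\min_l\log(\gamma_l/\beta_l)$, then $\boldsymbol\eta=\big(\sum_lc_l\beta_l^\nu\big)^{-1/\nu}\boldsymbol\beta$.

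*α-fairness.* For $\alpha>1$, the usual α-fair utility has the same maximizers as its normalized form

$$U(\boldsymbol\gamma)=\frac1{1-\alpha}\log\sum_l\beta_l\gamma_l^{1-\alpha}.$$

Here $\eta_l$ is proportional to $(\beta_l/c_l)^{1/(\alpha-1+\nu)}$, scaled so that $\sum_lc_l\eta_l^\nu=1$. Neither the step size nor (9) depends on $\alpha$ or $\boldsymbol\beta$.

In each case, a gap $\epsilon$ means that the corresponding weighted mean or minimum of the SINRs is at least $e^{-\epsilon}$ times its optimal value. Corollary 1 also applies with $S=1$ when $\gamma_l$ is replaced in these utilities by the rate $\log(1+\gamma_l)$. This is because $\log\log(1+e^r)$ is concave and has derivative in $(0,1)$. The sum rate does not satisfy Assumption 1 and is not covered.

## VI. Conclusion

For nondecreasing utilities that are concave in the log-SINRs and depend on every user, we solved the utility maximization problem of [1] on a single time scale, with an explicit constant step size and gap $O(1/k)$. For utilities of bounded slope, the number of iterations depends on the network only through $\log L$ and the logarithmic interference level $R$. The same algorithm converges geometrically under the conditions of Theorem 2. We have not optimized the numerical constants or run simulations. It remains open whether the factor $\log L$ is necessary, and what the best rate is when $R$ is small compared with $\log k$.

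## Appendix

Iteration indices are written as superscripts. We put $\mathbf x^k=\log\mathbf p(k)$ and $\mathbf r^k=\log\boldsymbol\eta(k)$.

### A. Proof of Lemma 1

All supergradients of $u$ are nonnegative. Since $u$ depends on coordinate $l$, we have $u(\mathbf r+\tau\mathbf e_l)>u(\mathbf r)$ for some $\mathbf r$ and $\tau>0$. Any supergradient at this $\mathbf r$ has a positive $l$th entry. Averaging the resulting $L$ affine upper bounds gives

$$u(\mathbf r)\le u_0+\mathbf g^\top\mathbf r\quad\text{for all }\mathbf r,\qquad\text{with }\mathbf g>\mathbf 0. \tag{10}$$

Feasible vectors $\mathbf x$ are bounded above, and $\tilde{\boldsymbol\gamma}(\mathbf x)\le\mathbf x$. By (10), the feasible superlevel sets of $u(\tilde{\boldsymbol\gamma}(\mathbf x))$ are compact, so an optimum exists.

Problem (4) is a convex program with finite-valued functions and a strictly feasible point. For such a program, the KKT conditions are necessary and sufficient [16, Sec. 28]. With multipliers $\boldsymbol\mu\in\mathbb R_+^N$, at a feasible point $(\tilde{\boldsymbol\gamma}(\mathbf x),\mathbf x)$ they are

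$$(\mu_1,\dots,\mu_L)^\top=\sum_{i=1}^N\mu_i\nabla f_i(\mathbf x)\in\partial u(\tilde{\boldsymbol\gamma}(\mathbf x)),\qquad \mu_if_i(\mathbf x)=0\quad(i>L). \tag{11}$$

With $\mathbf s=\boldsymbol\mu/\mathbf q$ we have $\sum_i\mu_i\nabla f_i(\mathbf x)=\mathbf p\circ\mathbf t=\boldsymbol\omega$, so (11) is (6). ∎

By (10), the objective of Step 3 tends to $-\infty$ as $\|\log\boldsymbol\eta\|\to\infty$. It is strictly concave in $\log\boldsymbol\eta$, so it has a unique maximizer. Step 4 gives $c_l\eta_l(k+1)^\nu=\omega_l^{k+1}$. The optimality condition of Step 3 is therefore

$$\boldsymbol\omega^{k+1}\in\partial u(\mathbf r^{k+1}). \tag{12}$$

### B. A Descent Lemma

*Arrays.* Represent the noise by a column $0$, with $M_{i0}=1$ for $i\le L$ and $M_{i0}=0$ for $i>L$. The vectors $\mathbf x,\mathbf r,\mathbf y,\mathbf z,\boldsymbol\phi$ below are indexed by users and are read as zero at the index $0$ and at indices above $L$. Thus $\sum_{j=0}^LM_{ij}e^{x_j-f_i(\mathbf x)}=1$ for every $i$.

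Arrays are indexed by the pairs $(i,j)$ with $M_{ij}>0$, and $\langle\cdot,\cdot\rangle$ is their entrywise inner product. For a nonnegative array $\pi$, let $\mu_i$ be its row sums and $\omega_1,\dots,\omega_L$ its sums over columns $1,\dots,L$. For $l\le L$, put $\sigma_l=\mu_l+\omega_l$ and $b_l=\mu_l-\omega_l$. This agrees with (5) for the arrays

$$\pi^k_{ij}=s_i^kM_{ij}e^{x_j^k}=\mu_i^kM_{ij}e^{x_j^k-f_i(\mathbf x^k)}.$$

Define

$$D(\pi'\|\pi)=\sum_{i,j}\Big(\pi'_{ij}\log\frac{\pi'_{ij}}{\pi_{ij}}-\pi'_{ij}+\pi_{ij}\Big),\qquad h(\pi,\pi')^2=\sum_{i,j}\Big(\sqrt{\pi'_{ij}}-\sqrt{\pi_{ij}}\Big)^2,$$

with $0\log0=0$. The inequality $\log v\le v-1$, at $v=(\pi_{ij}/\pi'_{ij})^{1/2}$, gives $D(\pi'\|\pi)\ge h(\pi,\pi')^2$.

Suppose that $\psi_{ij}=\psi^{(1)}_i+\psi^{(2)}_j$, where both terms vanish outside $\{1,\dots,L\}$ and $|\psi_l^{(1)}|,|\psi_l^{(2)}|\le\min\{v_l,\bar v\}$. Then, with $h=h(\pi,\pi')$,

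$$|\langle\psi,\pi'-\pi\rangle|\le2\sqrt2\,h\Big(\sum_l\sigma_lv_l^2\Big)^{1/2}+2\bar vh^2. \tag{13}$$

To see this, write $\pi'-\pi=2\sqrt\pi(\sqrt{\pi'}-\sqrt\pi)+(\sqrt{\pi'}-\sqrt\pi)^2$. Apply the Cauchy-Schwarz inequality to the first term, and use $\sum\pi_{ij}\psi_{ij}^2\le2\sum_l\sigma_lv_l^2$. By symmetry, (13) also holds with $\sigma'_l$ in place of $\sigma_l$.

*The potential.* For $l\le L$, put $y_l^k=R/2+\kappa z_l^k$ and $\phi_l^k=(z_l^k)^2/2$. Define

$$\theta^k_{ij}=\big[(\phi_i^k+z_i^k)-(\phi_i^{k-1}+z_i^{k-1})\big]+\big[(\phi_j^k-z_j^k)-(\phi_j^{k-1}-z_j^{k-1})\big],$$

$$d_k^2=\sum_l\sigma_l^k(z_l^k-z_l^{k-1})^2,\qquad h_k=h(\pi^{k-1},\pi^k).$$

On $[-\frac12,\frac12]$, each of the functions $z^2/2\pm z$ is $\frac32$-Lipschitz and has a range of length one. Hence (13) gives, for every nonnegative array $\pi$ and $h=h(\pi^k,\pi)$,

$$|\langle\theta^k,\pi-\pi^k\rangle|\le3\sqrt2\,hd_k+2h^2\le\tfrac13d_k^2+\tfrac{31}2h^2. \tag{14}$$

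Fix an optimal $\mathbf x^\star$ and put $\mathbf r^\star=\tilde{\boldsymbol\gamma}(\mathbf x^\star)$. For $l\le L$, put $y_l^\star=f_l(\mathbf x^\star)$, $z_l^\star=(y_l^\star-R/2)/\kappa$ and $\phi_l^\star=(z_l^\star)^2/2$. By (3), $y_l^\star\in[0,R]$, so $|z_l^\star|<\frac12$. For $i>L$, put $a_i=-f_i(\mathbf x^\star)\ge0$. For every $i$, let

$$\mathcal B_i(\mathbf x)=f_i(\mathbf x)-f_i(\mathbf x^\star)-\nabla f_i(\mathbf x^\star)^\top(\mathbf x-\mathbf x^\star)\ge0.$$

Let $\mathcal D$ be the set of multipliers satisfying (11) at $\mathbf x^\star$. For $\boldsymbol\mu^\circ\in\mathcal D\cup\{\mathbf 0\}$, put $\pi^\circ_{ij}=\mu_i^\circ M_{ij}e^{x_j^\star-f_i(\mathbf x^\star)}$. In either case,

$$\mathbf b^\circ=\mathbf 0,\qquad \boldsymbol\omega^\circ=\sum_i\mu_i^\circ\nabla f_i(\mathbf x^\star),\qquad a_i\mu_i^\circ=0\quad(i>L). \tag{15}$$

The potential associated with $\boldsymbol\mu^\circ$ is

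$$V^k=\frac{D(\pi^\circ\|\pi^k)}\nu+\kappa\Big[\sum_l\sigma_l^kz_l^k(z_l^k-z_l^\star)-\sum_l\sigma_l^\circ(\phi_l^k-\phi_l^\star)-\langle\theta^k,\pi^k-\pi^\circ\rangle+\frac{d_k^2}3\Big]. \tag{16}$$

*Lemma 2:* For every $k\ge0$ and $\boldsymbol\mu^\circ\in\mathcal D\cup\{\mathbf 0\}$,

$$V^{k+1}-V^k\le(\boldsymbol\omega^{k+1}-\boldsymbol\omega^\circ)^\top(\mathbf r^{k+1}-\mathbf r^\star)-\sum_i\mu_i^\circ\mathcal B_i(\mathbf x^k)-\sum_{i>L}a_i\mu_i^{k+1}-2\kappa h_{k+1}^2-\frac\kappa{18}d_{k+1}^2. \tag{17}$$

*Proof:* We omit the index $k$ and use a prime for $k+1$. Steps 1, 2 and 4 give $\pi'_{ij}=\pi_{ij}e^{-\nu\ell_{ij}}$, where

$$\ell_{ij}=x_j-f_i(\mathbf x)-r'_j+y_i-y_j+\kappa\theta_{ij}.$$

Substituting into the definition of $D$ yields

$$\frac{D(\pi^\circ\|\pi')-D(\pi^\circ\|\pi)}\nu=\langle\ell,\pi^\circ\rangle-\langle\ell,\pi'\rangle-\frac{D(\pi'\|\pi)}\nu. \tag{18}$$

By (15) and $\mathbf x^\star=\mathbf r^\star+\mathbf y^\star$, we have $\sum\pi^\circ_{ij}(x_j-f_i(\mathbf x))=\boldsymbol\omega^{\circ\top}\mathbf r^\star-\sum_i\mu_i^\circ\mathcal B_i(\mathbf x)$. Thus

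$$\langle\ell,\pi^\circ\rangle=-\boldsymbol\omega^{\circ\top}(\mathbf r'-\mathbf r^\star)-\sum_i\mu_i^\circ\mathcal B_i(\mathbf x)+\kappa\langle\theta,\pi^\circ\rangle. \tag{19}$$

Next, let $\chi_{ij}=(x_j^\star-f_i(\mathbf x^\star))-(x_j-f_i(\mathbf x))$. The arrays $\pi_{ij}e^{\chi_{ij}}$ and $\pi_{ij}$ have the same row sums. Summing the scalar inequality

$$\pi'_{ij}\chi_{ij}\le\pi'_{ij}\log(\pi'_{ij}/\pi_{ij})-\pi'_{ij}+\pi_{ij}e^{\chi_{ij}}$$

therefore gives $\langle\chi,\pi'\rangle\le D(\pi'\|\pi)$. Also,

$$\sum_{i,j}\pi'_{ij}\big(x_j^\star-f_i(\mathbf x^\star)\big)=\boldsymbol\omega'^\top\mathbf r^\star-\mathbf b'^\top\mathbf y^\star+\sum_{i>L}a_i\mu_i'.$$

Together these imply

$$-\langle\ell,\pi'\rangle\le\boldsymbol\omega'^\top(\mathbf r'-\mathbf r^\star)+\kappa\mathbf b'^\top(\mathbf z^\star-\mathbf z)-\kappa\langle\theta,\pi'\rangle-\sum_{i>L}a_i\mu'_i+D(\pi'\|\pi). \tag{20}$$

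The projection in Step 5 gives $(\sigma'_lz'_l-\sigma_lz_l-b'_l)(z'_l-z_l^\star)\le0$, that is,

$$\sigma'_lz'_l(z'_l-z_l^\star)-\sigma_lz_l(z_l-z_l^\star)\le b'_l(z'_l-z_l^\star)+\sigma_lz_l(z'_l-z_l). \tag{21}$$

Combine (18)–(21) with (16). Then $V'-V$ is at most the sum of the first three terms on the right of (17) and

$$-(1/\nu-1)D(\pi'\|\pi)+\kappa T,$$

where

$$T=\sum_l(b'_l+\sigma_lz_l)(z'_l-z_l)-\sum_l\sigma_l^\circ(\phi'_l-\phi_l)-\langle\theta',\pi'-\pi^\circ\rangle-\langle\theta,\pi'-\pi\rangle+\frac{d'^2-d^2}3.$$

Since $\mathbf b^\circ=\mathbf 0$, we have $\langle\theta',\pi^\circ\rangle=\sum_l\sigma_l^\circ(\phi'_l-\phi_l)$. Since $\phi'_l-\phi_l=z_l(z'_l-z_l)+(z'_l-z_l)^2/2$, we have

$$\langle\theta',\pi'\rangle=\sum_l(b'_l+\sigma'_lz_l)(z'_l-z_l)+\frac{d'^2}2.$$

Consequently,

$$T=-\sum_l(\sigma'_l-\sigma_l)z_l(z'_l-z_l)-\langle\theta,\pi'-\pi\rangle-\frac{d'^2}6-\frac{d^2}3.$$

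Apply (13) with $\psi_l^{(1)}=\psi_l^{(2)}=z_l(z_l'-z_l)$, the weights $\sigma'_l$, $v_l=|z'_l-z_l|/2$ and $\bar v=\frac12$. It bounds the absolute value of the first sum by

$$\sqrt2\,h'd'+h'^2\le\tfrac19d'^2+\tfrac{11}2h'^2.$$

With (14), this gives $T\le21h'^2-d'^2/18$. Finally, $(1/\nu-1)D(\pi'\|\pi)\ge23\kappa h'^2$, and (17) follows. ∎

### C. Proof of Theorem 1

We bound the utility of the SINR assignments from below and then compare the assignments with the achieved SINRs. Both estimates involve the total load $m=\sum_i\mu_i^k$, which is eliminated at the end.

Take $\boldsymbol\mu^\circ=\mathbf 0$. Then $V^0=N\delta/\nu$ and $D(0\|\pi^k)=m$. We have $z(z-z_l^\star)\ge-\frac1{16}$ for every $z$, as well as $\sum_l\sigma_l^k\le2m$ and $|\theta_{ij}^k|\le2$. Hence

$$V^k\ge\kappa m\Big(24-\frac18-2\Big)\ge\frac{7m}{8\nu}.$$

By (12) and (17), $V^j-V^{j-1}\le\boldsymbol\omega^{j\top}(\mathbf r^j-\mathbf r^\star)\le u(\mathbf r^j)-U^\star$. Sum this over $j=1,\dots,k$, and put

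$$\xi=\frac1{1+\nu k},\qquad \bar{\mathbf r}=\xi\Big(\tilde{\boldsymbol\gamma}(\mathbf x^0)+\nu\sum_{j=1}^k\mathbf r^j\Big).$$

The concavity of $u$ gives

$$u(\bar{\mathbf r})\ge U^\star-\xi\Big(\Delta_0+N\delta-\frac78m\Big). \tag{22}$$

For $l\le L$, iteration $j$ changes $\log(s_lp_l)=\log\mu_l+\tilde\gamma_l(\mathbf x)$ by

$$\nu\big[r_l^{j+1}-\tilde\gamma_l(\mathbf x^j)-2\kappa(\phi_l^j-\phi_l^{j-1})\big].$$

Summing over $j=0,\dots,k-1$ and using $\mu_l^0=\delta$ and $\phi_l^{-1}=0$, we obtain

$$\tilde\gamma_l(\mathbf x^k)+\nu\sum_{j<k}\tilde\gamma_l(\mathbf x^j)=\frac{\bar r_l}\xi-\log\frac{\mu_l^k}\delta-2\kappa\nu\phi_l^{k-1}. \tag{23}$$

For $i>L$, Step 2 and the feasibility of $\mathbf p(0)$ similarly give

$$f_i(\mathbf x^k)+\nu\sum_{j<k}f_i(\mathbf x^j)=f_i(\mathbf x^0)+\log\frac{\mu_i^k}\delta\le\log\frac{\mu_i^k}\delta. \tag{24}$$

Let $\lambda=\log\max\{1,m/\delta\}$, and note that $2\kappa\nu\phi_l^{k-1}\le\frac1{96}$. The functions $\tilde\gamma_l$ are concave and the $f_i$ are convex. So (23) and (24) show that the average $\bar{\mathbf x}$ in (7) satisfies

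$$\tilde{\boldsymbol\gamma}(\bar{\mathbf x})\ge\bar{\mathbf r}-\xi\big(\lambda+\tfrac1{96}\big)\mathbf 1,\qquad f_i(\bar{\mathbf x})\le\xi\lambda\quad(i>L).$$

In (7), every power that occurs in row $i$ of $\mathbf A$ is divided by at least $(\mathbf Ae^{\bar{\mathbf x}})_i$. Thus $\hat{\mathbf p}(k)$ is feasible. Every divisor lies in $[1,e^{\xi\lambda}]$, so no log-SINR falls by more than $\xi\lambda$. With $\hat{\mathbf r}=\log\hat{\boldsymbol\gamma}(k)$, monotonicity and (22) now give

$$u\Big(\hat{\mathbf r}+\xi\big(2\lambda+\tfrac1{96}\big)\mathbf 1\Big)\ge U^\star-\xi\Big(\Delta_0+N\delta-\frac78m\Big). \tag{25}$$

For all $S>0$ and $m>0$,

$$S\big(2\lambda+\tfrac1{96}\big)-\tfrac78m\le2S\log(2+S/\delta). \tag{26}$$

This is clear if $m\le\delta$. Otherwise $\lambda=\log(m/\delta)$, and maximizing over $m>0$, at $m=16S/7$, bounds the left side by

$$2S\log(S/\delta)+S\big(2\log\tfrac{16}7-2+\tfrac1{96}\big)<2S\log(S/\delta).$$

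The slope condition, (25) and (26) prove (8).

For the last assertion, apply (10) to the left side of (25), and use (26) with $S=\mathbf 1^\top\mathbf g$. This bounds $\mathbf g^\top\hat{\mathbf r}$ from below, uniformly in $k$. Feasibility bounds $\hat{\mathbf r}$ from above, and $\mathbf g>\mathbf 0$. So all the vectors $\hat{\mathbf r}$ lie in one compact set. The supergradients of $u$ are bounded on that set, which gives a common $S$. ∎

### D. Proof of Corollary 1

Put $\Lambda=1+2\log(N+2)$. With $\delta=S/N$, the right side of (8) is $(\Delta_0+S\Lambda)/(1+\nu k)$.

The initial power satisfies $\mathbf M\mathbf p\le\mathbf 1$. It is therefore feasible, and $\gamma_l\ge p_l/2$. By (3) and feasibility, $M_{il}p_l^\star\le e^R$ for every $i$. Hence

$$\gamma_l^\star\le p_l^\star\le NLe^Rp_l\le2NLe^R\gamma_l.$$

The initial gap is thus at most $S(R+\log(2NL))\le S(R+\Lambda)$.

Each warm-up run replaces a gap $\Delta$ by at most $(\Delta+S\Lambda)/2$. After $\lceil\log_2\kappa\rceil$ runs, the gap is at most $S(\Lambda+1)$. After $k$ further iterations it is at most $24\kappa S(2\Lambda+1)/k$. Since $N\ge3$, we have $2\Lambda+1\le6\log(N+2)$, which proves (9). ∎

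### E. Proof of Theorem 2

*Part (a).* The set $\mathcal D$ is nonempty by Lemma 1. It is compact by (11), because $\partial u(\mathbf r^\star)$ is compact and every $\nabla f_i(\mathbf x^\star)$ is nonnegative and nonzero.

Since $u$ has no maximizer, $\mathbf 0\notin\partial u(\mathbf r^\star)$. For $\boldsymbol\mu\in\mathcal D$ and $l,j\le L$, (11) gives $\mu_j\ge\mu_lF_{lj}p_j^\star/q_l^\star$. Irreducibility then makes $\mu_1,\dots,\mu_L$ all positive. By compactness, they are at least some $c_0>0$ throughout $\mathcal D$.

Let $\mathcal B=\sum_{l\le L}\mathcal B_l$ and $P_{lj}=F_{lj}p_j/q_l$. Since $\sum_jP_{lj}=1-1/q_l$, the Cauchy-Schwarz inequality gives

$$\mathbf v^\top\nabla^2f_l\,\mathbf v=\sum_jP_{lj}v_j^2-\Big(\sum_jP_{lj}v_j\Big)^2\ge\frac1{q_l}\sum_jP_{lj}v_j^2.$$

The matrix $\mathbf F$ has no zero column, so $\mathcal B$ has a positive definite Hessian. Its minimum is $\mathcal B(\mathbf x^\star)=0$. By convexity, there is $c_1>0$ with

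$$\mathcal B(\mathbf x)\ge c_1\min\{\|\mathbf x-\mathbf x^\star\|^2,\|\mathbf x-\mathbf x^\star\|\}. \tag{27}$$

Take $\boldsymbol\mu^\circ\in\mathcal D$, and put $Z^2=\sum_l\sigma_l^k(z_l^k-z_l^\star)^2$ and $H=h(\pi^k,\pi^\circ)$. The bracket in (16) equals

$$\sum_l(\sigma_l^k-\sigma_l^\circ)(\phi_l^k-\phi_l^\star)+\frac{Z^2}2-\langle\theta^k,\pi^k-\pi^\circ\rangle+\frac{d_k^2}3.$$

By (13) with $v_l=|z_l^k-z_l^\star|/2$ and $\bar v=\frac18$, the first sum has absolute value at most $\sqrt2HZ+H^2/4\le Z^2/4+9H^2/4$. Using (14) and $H^2\le D(\pi^\circ\|\pi^k)$, we get

$$6\kappa D(\pi^\circ\|\pi^k)\le V^k\le42\kappa D(\pi^\circ\|\pi^k)+\kappa(Z^2+d_k^2). \tag{28}$$

The first term on the right of (17) is nonpositive, by (12), $\boldsymbol\omega^\circ\in\partial u(\mathbf r^\star)$ and concavity. Thus, for every $\boldsymbol\mu^\circ\in\mathcal D$,

$$V^{k+1}\le V^k-E_k,\qquad E_k=c_0\mathcal B(\mathbf x^k)+\sum_{i>L}a_i\mu_i^{k+1}+2\kappa h_{k+1}^2+\frac\kappa{18}d_{k+1}^2. \tag{29}$$

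Since $V^k\ge0$, we have $\sum_kE_k<\infty$, and (27) gives $\mathbf x^k\to\mathbf x^\star$. The iterates do not depend on which optimum $\mathbf x^\star$ was fixed, so the optimum is unique.

*Part (b).* Near $\mathbf r^\star$, only those pieces of $u$ that attain the minimum at $\mathbf r^\star$ can attain it. The set $\partial u(\mathbf r)$ is the convex hull of the gradients of the pieces attaining the minimum at $\mathbf r$. Hence $\partial u(\mathbf r^\star)$ is a polytope, and for $\mathbf r$ near $\mathbf r^\star$,

$$\operatorname{dist}(\boldsymbol\omega,\partial u(\mathbf r^\star))=O(\|\mathbf r-\mathbf r^\star\|)\quad\text{for all }\boldsymbol\omega\in\partial u(\mathbf r). \tag{30}$$

In particular, $\mathcal D$ is defined by finitely many linear inequalities. We use the following result.

*Lemma 3 (Hoffman [14]):* If $\mathcal P=\{\mathbf v:\mathbf C\mathbf v\le\mathbf d\}$ is nonempty, there is a constant $K$ such that $\operatorname{dist}(\mathbf v,\mathcal P)\le K\|\max\{\mathbf C\mathbf v-\mathbf d,\mathbf 0\}\|$ for all $\mathbf v$.

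Call row $i$ *slack* if $i>L$ and $a_i>0$. Apply (28) and (29) to a strictly complementary multiplier. The divergence $D(\pi^\circ\|\pi^k)$ stays bounded. Hence all entries of $\pi^k$ are bounded above, and the entries in rows that are not slack are bounded away from zero. In particular, $s_l^k=\pi_{l0}^k$ and $\sigma_l^k$ are bounded away from zero and infinity for $l\le L$.

Let $\varepsilon_k=(E_{k-2}+E_{k-1}+E_k)^{1/2}$, which tends to zero. The following estimates hold for large $k$, with constants independent of $k$.

1) By (27) and (29), each of $\mathbf x^k-\mathbf x^\star$, $\mathbf x^{k-1}-\mathbf x^\star$, $\pi^{k+1}-\pi^k$, $\pi^k-\pi^{k-1}$, $\mathbf z^k-\mathbf z^{k-1}$ and $\mathbf z^{k-1}-\mathbf z^{k-2}$ is $O(\varepsilon_k)$. For slack rows, $\mu_i^k=O(\varepsilon_k^2)$.

2) By Step 2, $f_l(\mathbf x^k)-y_l^+(k)=\nu^{-1}\log(s_l^{k+1}/s_l^k)=O(\varepsilon_k)$ for $l\le L$. Hence $\mathbf z^k-\mathbf z^\star$ and $\mathbf y^-(k-1)-\mathbf y^\star$ are $O(\varepsilon_k)$.

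3) By Step 4, $\mathbf r^k=\mathbf x^{k-1}-\mathbf y^-(k-1)+(\mathbf x^k-\mathbf x^{k-1})/\nu=\mathbf r^\star+O(\varepsilon_k)$. By (12) and (30), $\boldsymbol\omega^k$ is within $O(\varepsilon_k)$ of $\partial u(\mathbf r^\star)$.

4) Since $|z_l^\star|<\frac12$, the projection in Step 5 is eventually inactive. Then $b_l^k=\sigma_l^kz_l^k-\sigma_l^{k-1}z_l^{k-1}=O(\varepsilon_k)$.

We also have $\boldsymbol\omega^k=\sum_i\mu_i^k\nabla f_i(\mathbf x^k)=\sum_i\mu_i^k\nabla f_i(\mathbf x^\star)+O(\varepsilon_k)$. So $\boldsymbol\mu^k$ violates the inequalities defining $\mathcal D$ by $O(\varepsilon_k)$. By Lemma 3, some $\boldsymbol\mu^\circ\in\mathcal D$ is within $O(\varepsilon_k)$ of $\boldsymbol\mu^k$, and then $\pi^\circ-\pi^k=O(\varepsilon_k)$. Using $\log v\le v-1$ once more,

$$D(\pi^\circ\|\pi^k)\le\sum_{i\text{ slack}}\mu_i^k+\sum_{i\text{ not slack}}\sum_j\frac{(\pi^\circ_{ij}-\pi^k_{ij})^2}{\pi^k_{ij}}=O(\varepsilon_k^2).$$

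Let $W_k$ be the infimum of $V^k$ over $\boldsymbol\mu^\circ\in\mathcal D$. By (28), $0\le W_k\le C\varepsilon_k^2$ for some $C$ and all large $k$. By (29), $W_{k+1}\le W_k-E_k$. Therefore $W_{k+1}\le W_k\le C(W_{k-2}-W_{k+1})$, and so

$$W_{k+1}\le\frac C{1+C}W_{k-2}.$$

Since $c_0\mathcal B(\mathbf x^k)\le E_k\le W_k$, (27) shows that $\mathbf x^k$ converges geometrically. The same follows for $\mathbf p(k)$ and $\mathbf q(k)$.

*Part (c).* Varying the finite budgets amounts to replacing the constraints by $f_i(\mathbf x)\le v_i$ for $i>L$, with $\mathbf v\in\mathbb R^{N-L}$. This change of parameters preserves null sets. Let $\mathcal T_i$ be the set of $\mathbf v$ that admit a KKT pair $(\mathbf x,\boldsymbol\mu)$ with $f_i(\mathbf x)=v_i$ and $\mu_i=0$. It is the projection of a closed set, so it is a countable union of compact sets and is measurable.

Suppose that $\mathbf v\in\mathcal T_i$ and we increase $v_i$ alone. The same pair still satisfies the KKT conditions. By (a), $\mathbf x$ is the only optimum of the new problem, and constraint $i$ is now slack. Thus every line parallel to the $i$th axis meets $\mathcal T_i$ at most once. By Fubini's theorem, $\mathcal T_i$ is a null set. Strict complementarity holds outside $\bigcup_i\mathcal T_i$.

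For the max-min utility, the positivity of $\mu_1,\dots,\mu_L$ on $\mathcal D$ shows that all $L$ terms attain the minimum at $\mathbf r^\star$. Hence $\partial u(\mathbf r^\star)$ is the whole probability simplex. The matrix $\mathbf P=[P_{lj}]$ at $\mathbf x^\star$ has row sums below one, so $(\mathbf I-\mathbf P^\top)^{-1}$ is nonnegative. For a tight constraint $i$, set

$$(\mu_1,\dots,\mu_L)^\top=\mu_i(\mathbf I-\mathbf P^\top)^{-1}\nabla f_i(\mathbf x^\star).$$

Choose $\mu_i>0$ so that these $L$ entries sum to one, and set the other constraint multipliers to zero. This vector lies in $\mathcal D$. Averaging over the tight constraints gives a strictly complementary multiplier. ∎

### F. Proof of Theorem 3

We use the standard indistinguishability argument for local algorithms [17]. Put $n=2k+3$, and divide a ring of $L$ users into $B+1$ consecutive blocks with positions $1,\dots,n$. Each user receives interference only from its predecessor. The corresponding entry of $\mathbf F$ is $e^{-R}$ at position $1$ and is $1$ at the other positions. This matrix is irreducible.

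By default, $\beta_l=1$ and $\bar p_l=\bar q_l=e^R$. Each block has one of two types:

- In type I, the priority at position $1$ is changed to $e^R/4$.
- In type II, the power budget at position $n$ is changed to $n+1$.

This gives $2^{B+1}$ instances. Below, subscripts refer to positions within a block.

In every block, set $p_j=2\beta_1+j-1$. Since $e^R\ge2n$, all powers are at most $e^R$, and $p_n=n+1$ in type II. Moreover, $q_1\le2$ and $q_j=p_j$ for $j\ge2$. This power is feasible and gives $\boldsymbol\gamma\ge\boldsymbol\beta$, so $U^\star\ge0$ in every instance.

Let $\epsilon$ be the largest gap of the algorithm over these instances, so that its output always has $U\ge-\epsilon$. For the max-min utility, and for the separable utility when $B=0$, the shortfalls $\zeta_j=\max\{0,\log(\beta_j/\gamma_j)\}$ in any one block then sum to at most $n\epsilon$. By (1),

$$\log p_1\ge\log\beta_1-\zeta_1,\qquad \log p_j\ge\log p_{j-1}-\zeta_j\quad(2\le j\le n).$$

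The output at the middle position $k+2$ therefore satisfies

$$\log p_{k+2}\ge R-\log4-n\epsilon\ \ \text{in type I},\qquad \log p_{k+2}\le\log(n+1)+n\epsilon\ \ \text{in type II}. \tag{31}$$

There are only $2^B$ broadcast strings, so two instances receive the same one. They differ in the type of some block. The middle user of that block is at distance $k+1$ from positions $1$ and $n$. All data within distance $k$ of it agree in the two instances, so it outputs the same power in both. By (31),

$$2n\epsilon\ge R-\log(4n+4)=R-\log(8k+16)\ge R/2.$$

Hence $\epsilon\ge R/(8k+12)$. ∎
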